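\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\conv}{conv}

\title{Sharp Information Limits of Neural Controlled\\
Differential Equations in Any Input Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A neural controlled differential equation (Neural CDE) responds to a continuous input of which only finitely many samples are known. For two input channels and under a nondegeneracy condition, Gusev, Romanenkova and Zaytsev showed that the least worst-case ambiguity left by $N$ adaptive samples has order $N^{-1}$ under a speed bound, and order $N^{-2}$ if acceleration is bounded as well. We determine the exact leading constants in both laws, for any number of channels and without a nondegeneracy condition. Each constant is the value of an explicit variational problem, and two rounds of sampling attain it. A constant vanishes only when the output is a function of the final input value. In every other case the optimal errors of randomized sampling have orders $N^{-3/2}$ and $N^{-5/2}$. We also approximate the set of terminal states compatible with a given record, in every input dimension, by a convex set with an explicit support function.
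\end{abstract}

\section{Introduction}

A Neural CDE turns a time series into a prediction by solving a differential equation driven by a path through the samples \cite{kidger}. If the samples come from a continuous signal, many paths pass through them, and these paths generally give different predictions. The spread of the predictions measures what the samples fail to reveal. It cannot be reduced by a better interpolation rule or a more accurate solver.

Gusev, Romanenkova and Zaytsev \cite{grz} analyzed this spread for planar inputs. They approximated the compatible terminal states by a zonotope generated by the unobserved signed areas. They also found the order at which the spread can be reduced by deterministic adaptive sampling, assuming that the output is sensitive to area along some straight input. Their upper and lower bounds have different constants, except for the equation that computes signed area under a speed bound.

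Three obstacles stand between these results and an exact law. With more than two channels, the areas in different coordinate planes compete for one length budget. The hardest input need not be straight, and it may oscillate at scales that a coarse grid does not see. Finally, a curved input spends part of the acceleration budget, which leaves less room for hidden perturbations. We handle these effects through two concave local profiles. Concavity is what makes the upper and lower bounds meet.

The results are as follows.
\begin{itemize}
\item \textbf{Identified sets in every dimension.} The compatible terminal states lie within Hausdorff distance $O(\delta^2)$ of an explicit convex set, where $\delta$ is the largest gap. This gives the higher-dimensional approximation and scalar certificate asked for in \cite[Section~7]{grz}.
\item \textbf{Exact minimax constants.} The minimax radius equals $\kappa_1N^{-1}+O(N^{-4/3})$ under bounded speed and $\kappa_2N^{-2}+O(N^{-9/4})$ under bounded speed and acceleration. The constants are given in \eqref{eq:k1} and \eqref{eq:k2}. These formulas are new already in the plane.
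\item \textbf{A complete dichotomy.} Either the constant is positive, or the endpoints alone determine the output. No intermediate rate occurs.
\item \textbf{Randomized observation.} In the nontrivial case, randomization improves each rate by exactly the factor $N^{-1/2}$.
\end{itemize}
We need two bounded derivatives of the vector fields, where \cite{grz} assumes four.

\section{Related Work}

\paragraph{Neural CDEs and sparse observations.}
The model, the two path classes and the minimax question are those of \cite{grz}, which is the closest earlier work. We also take from it the use of circular arcs and of clamped perturbations on individual gaps to build indistinguishable inputs. Bleistein and Guilloux \cite{bleistein} bound the bias caused by sampling. Log-NCDEs \cite{walker} and the concise path representations of Ferrucci, Perr\'ee and Lyons \cite{fpl} treat iterated integrals as available data. Here those integrals are the unknowns.

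\paragraph{Path geometry.}
Maximizing a weighted sum of areas at fixed length is the geodesic problem on a generalized Heisenberg group. It goes back to Gaveau \cite{gaveau} and Brockett \cite{brockett} and was solved by Beals, Gaveau and Greiner \cite{bgg}. Li \cite{li} gives a variational form in terms of a matrix cotangent. Lemma~\ref{lem:H} restates this known solution, and we include a proof. The additional fact we need is the description of its concave envelope in Lemma~\ref{lem:env}. The matrix of brackets paired with the adjoint, and its role in the first variation, are standard in geometric control \cite{as}.

\paragraph{Optimal recovery and observation design.}
The radius of information is a basic quantity of information-based complexity \cite{tww}. Sharp constants are classical for linear quadrature, including the factor $1/32$ under a second-derivative bound \cite{nikolskii} and weighted problems \cite{babenko}. Plaskota \cite{plaskota} studies asymptotically optimal adaptive subdivision for Simpson's rule. Our policy follows a design used by M\"uller-Gronbach \cite{mg} for Brownian drivers: estimate local weights on a pilot grid, then refine in proportion to a power of the weights. In the present problem the weights depend on an adversarial path, and optimality must hold uniformly over that path.

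\paragraph{Randomized information.}
The gain of one half in the exponent is due to Bakhvalov for integration \cite{bakhvalov}, and we use his lower-bound method. Kacewicz \cite{kacewicz} and Heinrich and Milla \cite{hm} establish the corresponding gain for initial value problems whose right-hand side is sampled. The right-hand side of a CDE contains the input velocity, which is not observed and may be merely bounded.

\section{Problem Formulation}

\paragraph{Controlled dynamics and observations.}
Fix $d,m\ge1$, $T,L,M>0$, $z_0\in\R^m$, fields $V_1,\dots,V_d\in C_b^2(\R^m;\R^m)$ and a readout $g\in C^2(\R^m)$. These are the standing assumptions of all results. For a Lipschitz path $X$ in $\R^d$ let
\[
\mathrm dZ_t=\sum_{\alpha=1}^dV_\alpha(Z_t)\dd X^\alpha_t,\qquad Z_0=z_0,\qquad F(X)=g(Z_T(X)).
\]
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $B_r$ for the closed ball of radius $r$ about $0$ in $\R^d$. The admissible classes are the convex sets
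\[
\mathcal C_1=\mathcal X_L=\{X\in W^{1,\infty}:X_0=0,\ |\dot X|\le L\},\qquad
\mathcal C_2=\mathcal X_{L,M}=\{X\in\mathcal X_L\cap W^{2,\infty}:|\ddot X|\le M\}.
\]
A record is $S=\{(t_i,x_i)\}_{i=0}^n$ with $0=t_0<\dots<t_n=T$ and $x_0=0$. Put
\[
I_i=[t_i,t_{i+1}],\quad h_i=t_{i+1}-t_i,\quad v_i=\frac{x_{i+1}-x_i}{h_i},\quad
\delta=\max_ih_i,\quad S_p=\sum_iL^ph_i^p .
\]
Let $\bar X$ be the piecewise-linear interpolant and $\bar z_t=Z_t(\bar X)$. The letters $C,c$ denote positive constants that depend only on the fixed data above. They never depend on a path, a record, a policy or a budget.

\paragraph{Response identified sets.}
Let $\mathcal C_k(S)$ be the set of paths in $\mathcal C_k$ that pass through $S$. We consider only records for which it is nonempty. The identified sets are
\[
\mathcal Z_T(S;\mathcal C_k)=\{Z_T(X):X\in\mathcal C_k(S)\},\qquad
\mathcal Y_T(S;\mathcal C_k)=\{F(X):X\in\mathcal C_k(S)\}.
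\]
The radius $\rad$ of a subset of $\R$ is half its diameter.

\paragraph{Adaptive observations and information limits.}
A policy $\pi\in\Pi_N$ is given $X_0$ and $X_T$. It then queries at most $N-1$ further times, in any order, each chosen deterministically from the earlier answers. Let $S_\pi(X)$ be the resulting record. By induction on the queries, the paths that give the same transcript as $X$ are exactly those passing through $S_\pi(X)$. The minimax radius of \cite{grz} is therefore
\[
\mathfrak R_N(F;\mathcal C_k)=\inf_{\pi\in\Pi_N}\ \sup_{X\in\mathcal C_k}\rad\mathcal Y_T(S_\pi(X);\mathcal C_k).
\]
Equivalently, it is the least worst-case error of an estimate $\widehat F$ computed from the transcript. If the policy and the estimate may also depend measurably on a random seed independent of $X$, we write
\[
\mathfrak R_N^{\rm ran}(F;\mathcal C_k)=\inf\ \sup_{X\in\mathcal C_k}\mathbb E|F(X)-\widehat F|.
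\]

\paragraph{Sensitivities.}
Along any $X\in\mathcal X_L$ define the adjoint by
\[
\dot\lambda_t=-\sum_\alpha\dot X_t^\alpha\,DV_\alpha(Z_t)^\top\lambda_t,\qquad\lambda_T=\nabla g(Z_T).
\]
With $[V_\alpha,V_\beta]=DV_\beta V_\alpha-DV_\alpha V_\beta$, set
\begin{equation}\label{eq:Omega}
\Omega_t^{\alpha\beta}(X)=\lambda_t^\top[V_\alpha,V_\beta](Z_t),\qquad
\gamma_t(X)=\Omega_t(X)\dot X_t .
\end{equation}
The skew-symmetric matrix $\Omega_t$ is the sensitivity of $F$ to area inserted at time $t$. The vector $\gamma_t$ is its sensitivity to a displacement of the path at time $t$.

\section{Geometry of Partial Identification}

\subsection{Coupled areas and terminal states}

For a path $Y$ on $[0,1]$ with $Y_0=0$ and a skew-symmetric matrix $\Omega$, let
\[
A^{\alpha\beta}(Y)=\frac12\int_0^1(Y^\alpha\dd Y^\beta-Y^\beta\dd Y^\alpha),\qquad
A_\Omega(Y)=\sum_{\alpha<\beta}\Omega^{\alpha\beta}A^{\alpha\beta}(Y)=\frac12\int_0^1\ip{Y_t}{\Omega\dot Y_t}\dd t .
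\]
For $v\in B_L$, let $\mathcal A(v)$ be the set of arrays $(A^{\alpha\beta}(Y))$ over paths from $0$ to $v$ with speed at most $L$. It contains $0$ and is compact by the Arzel\`a--Ascoli theorem. It is symmetric, because $Y_t\mapsto v-Y_{1-t}$ reverses all areas. Let $H(\Omega,v)$ be the maximum of $A_\Omega$ over these paths.

Put $\Lambda=(\Omega^\top\Omega)^{1/2}$ and $\psi(x)=x\cot x$, with $\psi(0)=1$, and define
\[
Q_\tau(\Omega,v)=\frac{L^2-\ip{v}{\psi(\tau\Lambda)v}}{4\tau}.
\]

\begin{lemma}[Area profile; after \cite{bgg,li}]\label{lem:H}
For $\Omega\ne0$ and $v\in B_L$,
\begin{equation}\label{eq:H}
H(\Omega,v)=\inf_{0<\tau<\pi/\|\Omega\|}Q_\tau(\Omega,v).
\end{equation}
\end{lemma}

Evaluating $H$ thus takes one eigendecomposition and one scalar minimization. For $d=2$ it equals $|\Omega^{12}|A_\star(|v|,L)$, where $A_\star(r,\ell)$ is the largest area between a curve of length at most $\ell$ and its chord of length $r$. The lemma is proved in Appendix~\ref{app:area}.

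Let $\Phi_{t,T}$ be the flow along $\bar X$ from $t$ to $T$. The transported brackets and the contribution of gap $i$ are
\[
b_i^{\alpha\beta}=D\Phi_{t_i,T}(\bar z_{t_i})[V_\alpha,V_\beta](\bar z_{t_i}),\qquad
E_i=\Bigl\{h_i^2\sum_{\alpha<\beta}A^{\alpha\beta}b_i^{\alpha\beta}:A\in\mathcal A(v_i)\Bigr\}.
\]
For $\xi\in\R^m$ let $\Omega_i^\xi$ be the matrix with entries $\ip{\xi}{b_i^{\alpha\beta}}$. Support functions add under Minkowski sums, so
\[
K(S):=\conv\sum_iE_i=\Bigl\{y\in\R^m:\ \ip{\xi}{y}\le\sum_ih_i^2H(\Omega_i^\xi,v_i)\ \text{ for all }\xi\in\R^m\Bigr\}.
\]
We write $d_{\rm H}$ for the Hausdorff distance.

\begin{theorem}[Response identified set in any dimension]\label{thm:set}
For every $d$ and every record, $\mathcal Z=\mathcal Z_T(S;\mathcal X_L)$ satisfies
\begin{equation}\label{eq:set}
d_{\rm H}\Bigl(\mathcal Z,\ \bar z_T+\sum_iE_i\Bigr)\le CS_3,\qquad
d_{\rm H}\bigl(\mathcal Z,\ \bar z_T+K(S)\bigr)\le C\delta^2 .
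\end{equation}
For each $d\ge4$ there are a CDE and records with $\delta\to0$ and $S_3=O(\delta^3)$ for which every convex set is at Hausdorff distance at least $c\delta^2$ from $\mathcal Z$.
\end{theorem}

For $d=2$ each $E_i$ is a segment, and the first bound recovers \cite[Theorem~4.1]{grz}. That theorem transports brackets from $t_{i+1}$ instead of $t_i$, which moves the zonotope by $O(S_3)$. Its error $S_3+S_2^2$ has the same order as ours, since $S_2^2\le LTS_3$. In higher dimensions the sets $E_i$ need not be convex, and the last assertion shows that the resulting term $\delta^2$ cannot be removed.

\subsection{Target-specific ambiguity certificate}

Nonconvexity costs nothing for a scalar output. Define
\[
R_2(S)=\sum_ih_i^2\,H\bigl(\Omega_{t_i}(\bar X),v_i\bigr).
\]

\begin{theorem}[Certificate in any dimension]\label{thm:cert}
For every $d$ and every record,
\[
d_{\rm H}\bigl(\mathcal Y_T(S;\mathcal X_L),\ [F(\bar X)-R_2(S),\,F(\bar X)+R_2(S)]\bigr)\le CS_3 .
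\]
\end{theorem}

One forward solve and one adjoint solve give the states and adjoints needed for all the matrices. Both theorems are proved in Appendix~\ref{app:set}.

\section{Minimax Limits of Observation}

\subsection{Exact constant under bounded speed}

A coarse grid reveals only mean velocities. The true velocity may oscillate about its mean so as to increase the hidden area. The relevant profile is therefore the concave envelope of $H$, and it is obtained by halving the range of $\tau$ in \eqref{eq:H}:
\begin{equation}\label{eq:Hbar}
\bar H(\Omega,v)=\inf_{0<\tau\le\pi/(2\|\Omega\|)}Q_\tau(\Omega,v),\qquad\bar H(0,v)=0 .
\end{equation}

\begin{lemma}[Concave envelope]\label{lem:env}
The function $\bar H(\Omega,\cdot)$ is the least concave majorant of $H(\Omega,\cdot)$ on $B_L$. Every $v\in B_L$ is a convex combination of two points $v^\pm\in B_L$ that both satisfy $H(\Omega,v^\pm)\ge\bar H(\Omega,v)$. Moreover, $\bar H$ is continuous, and it is $L^2/4$-Lipschitz in $\Omega$.
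\end{lemma}

The second assertion implies that $\sqrt{\bar H}$ is also the concave envelope of $\sqrt H$. Uniform refinement of a block is governed by the envelope of $H$, and the lower bound against arbitrary refinement by the envelope of $\sqrt H$. Their agreement gives an exact constant.

\begin{theorem}[Exact bounded-speed limit]\label{thm:speed}
Let
\begin{equation}\label{eq:k1}
\kappa_1=\sup_{X\in\mathcal X_L}\left(\int_0^T\sqrt{\bar H(\Omega_t(X),\dot X_t)}\dd t\right)^2 .
\end{equation}
For every $d$ and all $N\ge1$,
\[
\bigl|N\,\mathfrak R_N(F;\mathcal X_L)-\kappa_1\bigr|\le CN^{-1/3}.
\]
The upper bound is achieved by a policy that makes its queries in two batches.
\end{theorem}

In the plane, $\bar H(\Omega,v)=|\Omega^{12}|\,A_\star(\max\{|v|,2L/\pi\},L)$. Restricting the supremum in \eqref{eq:k1} to one straight path yields the lower bound of \cite[Theorem~5.1]{grz}. The proof is in Appendices~\ref{app:alloc} and~\ref{app:speed}.

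\subsection{Exact constant under bounded acceleration}

Under an acceleration bound, the leading ambiguity comes from $\gamma_t$. Its size also depends on the mean acceleration $a$ that the observations force on the path. Put $p(s)=s(s-1)/2$. For $\gamma\in\R^d$ and $a\in B_M$ define
\begin{equation}\label{eq:G}
\begin{aligned}
U(\gamma,a)&=\max\Bigl\{\int_0^1p(s)\ip{\gamma}{u(s)}\dd s:\ u\in L^\infty([0,1];B_M),\ \int_0^1u=a\Bigr\},\\
G(\gamma,a)&=\tfrac12\bigl(U(\gamma,a)+U(-\gamma,a)\bigr).
\end{aligned}
\end{equation}
Lemma~\ref{lem:G} reduces $U$ to a finite-dimensional convex minimization. It also shows that $G(\gamma,0)=M|\gamma|/32$ and that $G$ vanishes when $|a|=M$.

\begin{theorem}[Exact bounded-acceleration limit]\label{thm:acc}
Let
\begin{equation}\label{eq:k2}
\kappa_2=\sup_{X\in\mathcal X_{L,M}}\left(\int_0^TG(\gamma_t(X),\ddot X_t)^{1/3}\dd t\right)^3 .
\end{equation}
For every $d$ and all $N\ge1$,
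\[
\bigl|N^2\,\mathfrak R_N(F;\mathcal X_{L,M})-\kappa_2\bigr|\le CN^{-1/4}.
\]
The upper bound is again achieved with two batches of queries.
\end{theorem}

A straight planar path in \eqref{eq:k2} gives the lower bound of \cite[Theorem~5.2]{grz}. The proof is in Appendices~\ref{app:alloc} and~\ref{app:acc}.

\paragraph{The optimal policy.}
For the class $\mathcal C_k$, divide $[0,T]$ into about $N^{(k+1)/(k+2)}$ blocks of length $\Delta$ and observe their endpoints. If $k=2$, add one nearby query at each endpoint to estimate the velocity. From these data evaluate the profile $r_j$ on block $j$, using $\bar H$ if $k=1$ and $G$ if $k=2$. Then divide the remaining queries among the blocks in proportion to $(r_j+\Delta)^{1/(k+1)}$, spacing them equally inside each block. The policy does not need to solve \eqref{eq:k1} or \eqref{eq:k2}.

\subsection{Dichotomy and randomized policies}

Call $F$ \emph{endpoint-determined} on $\mathcal C_k$ if $F(X)=F(Y)$ whenever $X,Y\in\mathcal C_k$ and $X_T=Y_T$. In that case all minimax errors vanish for every $N\ge1$.

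\begin{theorem}[Complete classification of rates]\label{thm:dich}
Let $k\in\{1,2\}$. Then $\kappa_k=0$ if and only if $F$ is endpoint-determined on $\mathcal C_k$. Otherwise, as $N\to\infty$,
\[
\mathfrak R_N(F;\mathcal C_k)\sim\kappa_kN^{-k},\qquad
\mathfrak R^{\rm ran}_N(F;\mathcal C_k)=\Theta(N^{-k-1/2}).
\]
The randomized rate is attained by a nonadaptive policy.
\end{theorem}

The proof is in Appendix~\ref{app:dich}.

\section{Examples}

The polynomial fields below have bounded trajectories over $\mathcal X_L$. As in \cite{grz}, a smooth cutoff makes them bounded without changing $F$.

\paragraph{Weighted area.}
Let $V_\alpha(x,y)=(e_\alpha,\frac12\ip{x}{\Omega e_\alpha})$ on $\R^d\times\R$, with $z_0=0$, $g=y$ and $\Omega\ne0$. Then $F(X)=\frac12\int\ip{X}{\Omega\dot X}\dd t$ and $\Omega_t\equiv\Omega$. Lemma~\ref{lem:frozen} applies with zero error, so the radius of every record is exactly $\sum_ih_i^2H(\Omega,v_i)$. Taking $\tau=\pi/(2\|\Omega\|)$ in \eqref{eq:H} gives $H\le\|\Omega\|L^2/(2\pi)$. A semicircle gives equality when $v$ is a top eigenvector of $\Lambda$ of length $2L/\pi$. Use the uniform grid for the upper bound. For the lower bound, use the path $tv$ and $\sum h_i^2\ge T^2/N$. This gives
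\[
\mathfrak R_N(F;\mathcal X_L)=\frac{\|\Omega\|L^2T^2}{2\pi N}\qquad\text{for all }N,
\]
which extends \cite[Proposition~5.3]{grz} to every $d$. Lemma~\ref{lem:G} and a straight path of speed $L$ in the same direction give $\kappa_2=\|\Omega\|LMT^3/32$.

\paragraph{Straight paths can miss the ambiguity.}
Let $d=2$, let $A(X)$ be the signed area of $X$, and take $F=A^2+\varepsilon A$ with $\varepsilon\ge0$. Then $\Omega^{12}_t(X)=2A(X)+\varepsilon$, which equals $\varepsilon$ on every straight path. The bounded-speed lower constant of \cite{grz} is at most $\varepsilon L^2T^2/(2\pi)$, and its hypothesis fails for $\varepsilon=0$. In contrast, for $\varepsilon=0$,
\[
\kappa_1=\frac{T^4}{\pi}\max_{0\le r\le L}r^2A_\star(r,L)>0 .
\]
Indeed, put $\bar A(r)=A_\star(\max\{r,2L/\pi\},L)$, which is concave by Lemma~\ref{lem:env}. A path of length $rT$ has $|A|\le r^2T^2/(2\pi)$, and Jensen's inequality gives $\int\bar A(|\dot X|)^{1/2}\le T\bar A(r)^{1/2}$. A semicircle at constant speed attains both bounds. The maximum of $r^2\bar A(r)$ occurs at some $r\ge2L/\pi$, where $\bar A=A_\star$. The positively oriented semicircle shows that $\kappa_1$ is no smaller for $\varepsilon>0$. Thus the exact constant can exceed the earlier lower bound by an arbitrarily large factor.

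\paragraph{Greedy acquisition.}
The rule tested in \cite{grz} bisects the gap with the largest certificate term, and that paper asks how close it comes to the minimax radius. It has no worst-case guarantee of convergence. Take $V_1=(1,0,0)$, $V_2=(0,1,z_1^2/2)$, $z_0=0$, $g=z_3$ and $X_t=(Lt/2,0)$. The sensitivity assigned to gap $i$ is $Lt_i/2$. Starting from at least two gaps, the first gap always scores zero while all others score more, so it is never split. Yet adding a small smooth bump $\varphi\ge0$ to $X^2$ inside that gap changes $F$ by $-\frac{L^2}4\int t\varphi(t)\dd t\ne0$. The term $\Delta$ in our allocation weights prevents this failure.

\section{Discussion and Limitations}

The constants $\kappa_1$ and $\kappa_2$ are values of optimal control problems with explicit local costs. These problems are generally nonconvex, and we give no efficient method for solving them for a trained network. Any trial path gives a lower bound, and the optimal policy can be run without knowing the value.

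We do not claim that the remainders $N^{-1/3}$ and $N^{-1/4}$ are optimal. For randomized policies we determine the order but not the constant. The formula for $H$ relies on the Euclidean speed constraint, and all observations are noiseless. The results are theoretical, and we report no experiments.

\section{Conclusion}

For a smooth CDE with any number of input channels, either the endpoints determine the output or the minimax ambiguity follows an exact power law with a positive constant. The constant is obtained by integrating a root of a concave local profile along the least favorable input. Two batches of queries attain it, and randomization gains one half in the exponent. The same geometry describes the responses compatible with any fixed record under a speed bound.

\appendix

\section{Preliminaries and Local Profiles}

\subsection{An exact variation formula}

\begin{lemma}[Stability and variation]\label{lem:var}
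Let $X,Y\in\mathcal X_L$ and $q=Y-X$. Then $\|\Omega_t(X)\|\le C$, and
\begin{equation}\label{eq:stab}
\|\Omega_t(Y)-\Omega_s(X)\|\le C\bigl(|t-s|+|q_t|+|q_T|+\|q\|_{L^1}\bigr).
\end{equation}
If $q_T=0$, then
\begin{equation}\label{eq:var}
F(Y)-F(X)=\int_0^1\!\int_0^T\ip{q_t}{\gamma_t(X+\theta q)}\dd t\dd\theta .
\end{equation}
The constants are uniform over the readouts $g=\ip{\xi}{\cdot}$ with $|\xi|=1$.
\end{lemma}

\begin{proof}
All states lie in a fixed ball, and $g$ enters the estimates only through bounds for $\nabla g$ and $D^2g$ on that ball. By Gr\"onwall's inequality, $Z_t$ and $\lambda_t$ are bounded and Lipschitz in $t$, uniformly over $\mathcal X_L$. The brackets are bounded and Lipschitz, so the same holds for $\Omega_t$.

If $f$ is bounded by $C$ and $C$-Lipschitz in time, integration by parts gives
\begin{equation}\label{eq:parts}
\Bigl|\int_s^tf\dd q^\alpha\Bigr|\le C(|q_s|+|q_t|+\|q\|_{L^1}).
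\end{equation}
Put $e_t=|Z_t(Y)-Z_t(X)|$. We have
\[
Z_t(Y)-Z_t(X)=\sum_\alpha\int_0^t\bigl[V_\alpha(Z(Y))-V_\alpha(Z(X))\bigr]\dd Y^\alpha+\sum_\alpha\int_0^tV_\alpha(Z(X))\dd q^\alpha .
\]
By \eqref{eq:parts}, $e_t\le C\int_0^te_s\dd s+C(|q_t|+\|q\|_{L^1})$. Hence $e_t\le C(|q_t|+\|q\|_{L^1})$. Split the adjoint equation in the same way, and apply \eqref{eq:parts} to $f=DV_\alpha(Z(X))^\top\lambda(X)$. For $e'_t=|\lambda_t(Y)-\lambda_t(X)|$ this gives
\[
e'_t\le Ce_T+C\int_t^T(e_s+e_s')\dd s+C(|q_t|+|q_T|+\|q\|_{L^1}).
\]
Gr\"onwall's inequality in reverse time gives $e'_t\le C(|q_t|+|q_T|+\|q\|_{L^1})$. This proves \eqref{eq:stab}.

Now work along $X^\theta=X+\theta q$. The derivative $\zeta=\partial_\theta Z$ solves
\[
\dot\zeta=\sum_\alpha DV_\alpha(Z)\zeta\,\dot X^{\theta,\alpha}+\sum_\alpha V_\alpha(Z)\dot q^\alpha,\qquad\zeta_0=0 .
\]
Pairing with the adjoint gives $\partial_\theta F(X^\theta)=\sum_\alpha\int_0^T\lambda^\top V_\alpha(Z)\dot q^\alpha\dd t$. The state and adjoint equations give
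\[
\frac{\mathrm d}{\mathrm dt}\lambda^\top V_\alpha(Z)
=\sum_\beta\lambda^\top(DV_\alpha V_\beta-DV_\beta V_\alpha)(Z)\,\dot X^{\theta,\beta}=-\gamma^\alpha_t(X^\theta).
\]
Integrate by parts using $q_0=q_T=0$, and then integrate over $\theta$.
\end{proof}

In particular,
\begin{equation}\label{eq:stabg}
|\gamma_t(Y)-\gamma_s(X)|\le C\bigl(|t-s|+\|Y-X\|_\infty+|\dot Y_t-\dot X_s|\bigr).
\end{equation}
We also use repeatedly that two $L$-Lipschitz paths which agree at both ends of an interval of length $h$ differ by at most $Lh$ on it.

\subsection{The area profile and its envelope}\label{app:area}

Let $\omega=\|\Omega\|>0$. Split $\R^d$ orthogonally into $\ker\Omega$ and invariant planes. Orient plane $l$ so that its contribution to $A_\Omega$ is $\omega_l$ times the signed area, with $0<\omega_l\le\omega$. Then $\Lambda$ acts on it as multiplication by $\omega_l$. Call a plane \emph{top} if $\omega_l=\omega$. Write $v_{(0)}$ and $v_{(l)}$ for the components of $v$ in the kernel and in plane $l$. For $0<\tau<\pi/\omega$ define the norm
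\[
\ell_\tau(v)=\Bigl(|v_{(0)}|^2+\sum_l\frac{(\tau\omega_l)^2}{\sin^2(\tau\omega_l)}|v_{(l)}|^2\Bigr)^{1/2}\ge|v| .
\]

\begin{proof}[Proof of Lemma~\ref{lem:H}]
For a loop $q$ on $[0,1]$ with mean $\bar q$, Wirtinger's inequality gives
\begin{equation}\label{eq:wirt}
|A_\Omega(q)|\le\frac\omega2\|q-\bar q\|_{L^2}\|\dot q\|_{L^2}\le\frac{\omega}{4\pi}\|\dot q\|_{L^2}^2 .
\end{equation}
So the quadratic form $\mathcal E_\tau(Y)=\int_0^1|\dot Y|^2-4\tau A_\Omega(Y)$ is nonnegative on loops when $\tau<\pi/\omega$. Any solution of its Euler equation $\ddot Y=-2\tau\Omega\dot Y$ therefore minimizes it among paths with the same endpoints.

There is such a solution $Y^\tau$ from $0$ to $v$. It is straight in $\ker\Omega$. In plane $l$ it is a positively oriented circular arc with angle $2x$, where $x=\tau\omega_l$. This arc has length $|v_{(l)}|x/\sin x$ and area $|v_{(l)}|^2(x-\sin x\cos x)/(4\sin^2x)$. It thus contributes $|v_{(l)}|^2x\cot x$ to $\mathcal E_\tau$. Hence $Y^\tau$ has constant speed $\ell_\tau(v)$, and $\mathcal E_\tau(Y^\tau)=\ip{v}{\psi(\tau\Lambda)v}$. Every path from $0$ to $v$ with speed at most $L$ satisfies
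\[
L^2-4\tau A_\Omega(Y)\ge\mathcal E_\tau(Y)\ge\ip{v}{\psi(\tau\Lambda)v}.
\]
We conclude that
\begin{equation}\label{eq:contact}
H(\Omega,v)\le Q_\tau(\Omega,v),\qquad\text{with equality if }\ell_\tau(v)=L .
\end{equation}

If $|v|=L$, then $Q_\tau\to0$ as $\tau\to0$, so both sides of \eqref{eq:H} vanish. Let $|v|<L$. Since $\ell_\tau(v)\to|v|$ as $\tau\to0$, either \eqref{eq:contact} gives equality for some $\tau$, or $\ell_\tau(v)<L$ for all $\tau<\pi/\omega$. In the second case $v$ has no component in any top plane. As $\tau\uparrow\pi/\omega$, the paths $Y^\tau$ converge in $C^1$ to a path of constant speed $\ell\le L$ orthogonal to the top planes. Add to it a positively oriented full circle of length $\sqrt{L^2-\ell^2}$ in a top plane, traversed at constant speed. The sum has speed $L$, and the circle contributes zero to $\mathcal E_{\pi/\omega}$. So the weighted area of the sum is $\lim_{\tau\uparrow\pi/\omega}Q_\tau$, which proves \eqref{eq:H}.
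\end{proof}

Since $\psi\le1$ on $[0,\pi)$, formula \eqref{eq:H} also gives
\begin{equation}\label{eq:Hpos}
\bar H(\Omega,v)\ge H(\Omega,v)\ge\frac{\|\Omega\|(L^2-|v|^2)}{4\pi}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:env}]
The first two assertions are trivial for $\Omega=0$. Otherwise let $\tau_*=\pi/(2\omega)$. For $\tau\le\tau_*$ the matrix $\psi(\tau\Lambda)$ is positive semidefinite, so $Q_\tau$ is concave in $v$. Thus $\bar H$ is a concave majorant of $H$.

If $|v|=L$, or if $\ell_\tau(v)=L$ for some $\tau\le\tau_*$, the preceding proof gives $\bar H(\Omega,v)=H(\Omega,v)$. We then take $v^\pm=v$. In the remaining case $\ell_{\tau_*}(v)<L$. Let $e$ be a unit vector in a top plane. There are $s_-<0<s_+$ such that $v^\pm=v+s_\pm e$ satisfy $\ell_{\tau_*}(v^\pm)=L$. In particular $v^\pm\in B_L$. Since $\psi(\tau_*\Lambda)e=\psi(\pi/2)e=0$, the function $Q_{\tau_*}$ is constant along this line. By \eqref{eq:contact},
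\[
H(\Omega,v^\pm)=Q_{\tau_*}(\Omega,v^\pm)=Q_{\tau_*}(\Omega,v)\ge\bar H(\Omega,v).
\]
This proves the second assertion. It follows that every concave majorant of $H$ is at least $\bar H$.

An admissible path has $|Y_t|\le Lt$, so $|A_\Omega(Y)-A_{\Omega'}(Y)|\le L^2\|\Omega-\Omega'\|/4$. This bound passes to $H$ and then to its least concave majorant. In $v$, the function $\bar H$ is continuous on the open ball by concavity. It is continuous at the boundary because it is upper semicontinuous, nonnegative, and zero there.
\end{proof}

For $d=2$ we have $\ell_{\tau_*}(v)=\pi|v|/2$ and $Q_{\tau_*}=\omega L^2/(2\pi)$. This gives the planar formula stated after Theorem~\ref{thm:speed}.

\subsection{The acceleration profile}

If $q\in W^{2,\infty}([t,t+h])$ vanishes at both endpoints, two integrations by parts give
\begin{equation}\label{eq:peano}
\int_t^{t+h}q=h^3\int_0^1p(s)\,\ddot q(t+sh)\dd s .
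\end{equation}
The usual bound for linear interpolation gives $\|q\|_\infty\le h^2\|\ddot q\|_\infty/8$.

\begin{lemma}[Properties of the acceleration profile]\label{lem:G}
The maximum in \eqref{eq:G} is attained by a control with $u(s)=u(1-s)$. The functions $U$ and $G$ are continuous on $\R^d\times B_M$ and concave in $a$. They are positively homogeneous and $M/12$-Lipschitz in $\gamma$. Moreover,
\begin{gather}
U(\gamma,a)=\inf_{\xi\in\R^d}\Bigl\{M\int_0^1|p(s)\gamma+\xi|\dd s-\ip{\xi}{a}\Bigr\},\label{eq:dual}\\
\frac{(M-|a|)|\gamma|}{32}\le G(\gamma,a)\le\frac{M|\gamma|}{32},\qquad G(\gamma,a)=0\ \text{ if }|a|=M.\label{eq:Gpos}
\end{gather}
\end{lemma}

\begin{proof}
The feasible controls form a nonempty, convex, weak-$*$ compact set, so a maximizer exists. Since $p(s)=p(1-s)$, its symmetrization is also a maximizer. Convex combinations of controls give concavity in $a$. Homogeneity is clear, and the Lipschitz bound follows from $\int|p|=1/12$.

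Concavity gives continuity for $|a|<M$. Every feasible control satisfies $\int|u-a|^2\le M^2-|a|^2$. Hence
\[
\bigl|U(\gamma,a)+\ip{\gamma}{a}/12\bigr|\le|\gamma|\sqrt{M^2-|a|^2}/8 .
\]
This gives continuity at the boundary and $G=0$ there. Pointwise maximization over $u$ gives $\max_{a\in B_M}[U(\gamma,a)+\ip{\xi}{a}]=M\int|p\gamma+\xi|$. Fenchel--Moreau duality now yields \eqref{eq:dual}.

For $a=0$ we may replace $p$ by $p+3/32=\frac12(s-\frac14)(s-\frac34)$. This polynomial has $L^1$ norm $1/32$, and its sign has mean zero. So $G(\gamma,0)=M|\gamma|/32$. Replacing $u$ by $-u$ shows that $G$ is even in $a$. A concave even function is largest at $0$, which gives the upper bound in \eqref{eq:Gpos}. Concavity along rays gives the lower bound.
\end{proof}

\section{Proofs of the Identified-Set and Certificate Theorems}\label{app:set}

For $X\in\mathcal X_L(S)$ let $X^{(i)}_s=(X_{t_i+sh_i}-x_i)/h_i$ for $s\in[0,1]$. These rescaled pieces range independently over all paths from $0$ to $v_i$ with speed at most $L$. Put $q=X-\bar X$. Expanding the area and integrating one cross term by parts gives
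\begin{equation}\label{eq:areaq}
h_i^2A_\Omega(X^{(i)})=\int_{I_i}\ip{q_t}{\Omega(v_i+\tfrac12\dot q_t)}\dd t .
\end{equation}

\begin{lemma}[Frozen sensitivities]\label{lem:frozen}
Suppose that skew-symmetric matrices $\Omega_i$ satisfy $\|\Omega_t(Y)-\Omega_i\|\le\varepsilon_i$ for all $Y\in\mathcal X_L(S)$ and $t\in I_i$. Then every $X\in\mathcal X_L(S)$ satisfies
\begin{equation}\label{eq:frozen}
\Bigl|F(X)-F(\bar X)-\sum_ih_i^2A_{\Omega_i}(X^{(i)})\Bigr|\le L^2\sum_{i:\,X\not\equiv\bar X\text{ on }I_i}\varepsilon_ih_i^2 .
\end{equation}
With $\mathcal Y=\mathcal Y_T(S;\mathcal X_L)$, each of $\sup\mathcal Y-F(\bar X)$, $F(\bar X)-\inf\mathcal Y$ and $\rad\mathcal Y$ lies between
\[
\sum_ih_i^2\bigl(H(\Omega_i,v_i)-L^2\varepsilon_i\bigr)_+\qquad\text{and}\qquad
\sum_ih_i^2\bigl(H(\Omega_i,v_i)+L^2\varepsilon_i\bigr).
\]
\end{lemma}

\begin{proof}
Apply \eqref{eq:var} between $\bar X$ and $X$. The paths $\bar X+\theta q$ lie in $\mathcal X_L(S)$, and $|q|\le Lh_i$ on $I_i$. Replacing their sensitivity matrices by $\Omega_i$ changes the integral over $I_i$ by at most $L^2\varepsilon_ih_i^2$. It changes nothing if $q\equiv0$ there. Integration over $\theta$ leaves the right side of \eqref{eq:areaq}. This proves \eqref{eq:frozen}, and the upper bounds follow.

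For the lower bounds, use a completion with $A_{\Omega_i}=H(\Omega_i,v_i)$ on each gap where $H(\Omega_i,v_i)>L^2\varepsilon_i$, and use the chord elsewhere. Then repeat with all areas reversed. The radius is the average of the other two quantities.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cert}]
Every $Y\in\mathcal X_L(S)$ has $Y_T=\bar X_T$ and $\|Y-\bar X\|_{L^1}\le L\sum_lh_l^2$. By \eqref{eq:stab}, Lemma~\ref{lem:frozen} applies with $\Omega_i=\Omega_{t_i}(\bar X)$ and $\varepsilon_i=C(h_i+\sum_lh_l^2)$. Since $(\sum h_i^2)^2\le T\sum h_i^3$, we have $\sum\varepsilon_ih_i^2\le CS_3$. So the extremes of $\mathcal Y$ are within $CS_3$ of $F(\bar X)\pm R_2(S)$. Finally, $\mathcal Y$ is an interval, because $\mathcal X_L(S)$ is convex and $F$ is continuous along segments.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:set}]
For $g=\ip{\xi}{\cdot}$ the adjoint along $\bar X$ is $D\Phi_{t,T}(\bar z_t)^\top\xi$, so $\Omega_{t_i}(\bar X)=\Omega_i^\xi$. Apply \eqref{eq:frozen} with the same $\varepsilon_i$ and take the supremum over unit vectors $\xi$:
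\[
\Bigl|Z_T(X)-\bar z_T-\sum_ih_i^2\sum_{\alpha<\beta}A^{\alpha\beta}(X^{(i)})\,b_i^{\alpha\beta}\Bigr|\le CS_3 .
\]
As $X$ ranges over $\mathcal X_L(S)$, the double sum ranges over exactly $\sum_iE_i$. This gives both directions of the first bound in \eqref{eq:set}.

The Shapley--Folkman lemma \cite{starr} states that every point of $\conv\sum_iE_i\subset\R^m$ is a sum of points $y_i\in\conv E_i$ with $y_i\in E_i$ for all but at most $m$ indices. Replace the exceptional points by $0\in E_i$. Each has norm at most $C\delta^2$, so $d_{\rm H}(\sum_iE_i,K(S))\le Cm\delta^2$. Since $S_3\le C\delta^2$, the second bound follows.

For the last assertion we first show that $\mathcal A(0)$ is not convex when $d\ge4$. Take positively oriented circles of length $L$ in the coordinate planes $(1,2)$ and $(3,4)$. The midpoint of their area matrices has rank four and satisfies $A^{12}+A^{34}=L^2/(4\pi)$. A loop with these areas and speed at most $L$ would give equality throughout \eqref{eq:wirt} for $A_\Omega=A^{12}+A^{34}$. Equality in Wirtinger's inequality forces $q_t-\bar q=w\cos2\pi t+w'\sin2\pi t$ for some vectors $w,w'$. Such a loop is planar, and its area matrix has rank at most two. So the midpoint has positive distance $c_0$ from the compact set $\mathcal A(0)$.

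Now use the CDE whose state consists of $X$ and all its areas, with fields cut off outside the reachable set. For small $\delta$ take $t_1=\delta$, $x_1=0$ and $x_i=L(t_i-\delta)e_1$ for $i\ge1$, with all later gaps at most $\delta^2$. Then $S_3=O(\delta^3)$. The speed bound forces the path to be straight after time $\delta$, so $\mathcal Z=\{x_n\}\times\delta^2\mathcal A(0)$. If a convex set is within Hausdorff distance $\varepsilon$ of $\mathcal Z$, every midpoint of two points of $\mathcal Z$ is within $2\varepsilon$ of $\mathcal Z$. Hence $\varepsilon\ge c_0\delta^2/2$.
\end{proof}

\section{From Block Estimates to Minimax Bounds}\label{app:alloc}

Fix $k\in\{1,2\}$ and put $\mu=1/(k+1)$. Let $\mathcal J_k(X)$ be the integral in \eqref{eq:k1} or \eqref{eq:k2}, so that $\kappa_k^\mu=\sup_{\mathcal C_k}\mathcal J_k<\infty$. For an integer $\nu$ let $\Delta=T/\nu$ and $s_j=j\Delta$. Call $D_j=[s_j,s_{j+1}]$, $0\le j<\nu$, the blocks. We use $(x+y)^\mu\le x^\mu+y^\mu$ for $x,y\ge0$ without comment.

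\begin{lemma}[Allocation]\label{lem:alloc}
Suppose the following hold for all large $\nu$, with $C$ independent of $\nu$.
\begin{itemize}
\item[(U)] There is a fixed set of at most $2\nu$ interior pilot times, including $s_1,\dots,s_{\nu-1}$. The values of any $X\in\mathcal C_k$ at these times and at $0,T$ determine numbers $r_j\ge0$ with $\sum_j\Delta r_j^\mu\le\kappa_k^\mu+C\Delta^\mu$. If each $D_j$ is then divided into any number $n_j\ge1$ of equal parts, the combined record $S$ satisfies
\[
\rad\mathcal Y_T(S;\mathcal C_k)\le\sum_j(r_j+C\Delta)\Delta^{k+1}n_j^{-k}.
\]
\item[(L)] For each $X\in\mathcal C_k$ there are a path $P\in\mathcal C_k$, at most $2\nu$ marked interior times including $s_1,\dots,s_{\nu-1}$, and numbers $r_j\ge0$ with $\sum_j\Delta r_j^\mu\ge\mathcal J_k(X)-C\Delta^\mu$. Every record $S$ of $P$ that contains the marked times satisfies
\[
\rad\mathcal Y_T(S;\mathcal C_k)\ge\sum_j(r_j-C\Delta)_+\sum_{I_i\subset D_j}h_i^{k+1}.
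\]
\end{itemize}
Then $|N^k\mathfrak R_N(F;\mathcal C_k)-\kappa_k|\le CN^{-1/(k+2)}$, and two batches achieve the upper bound.
\end{lemma}

\begin{proof}
Since $F$ is bounded on $\mathcal C_k$, we may assume that $N$ is large. Take $\nu=\lceil N^{(k+1)/(k+2)}\rceil$. Then both $\nu/N$ and $\Delta^\mu$ are $O(N^{-1/(k+2)})$.

\emph{Upper bound.} Query the pilot times and set
\[
w_j=\Delta(r_j+\Delta)^\mu,\qquad W=\sum_jw_j,\qquad n_j=\lceil(N-2\nu)w_j/W\rceil .
\]
The second batch uses at most $\sum_j(n_j-1)<N-2\nu$ queries, so the policy lies in $\Pi_N$. By (U), its radius is at most
\[
\frac{W^k}{(N-2\nu)^k}\sum_j\Delta\,\frac{r_j+C\Delta}{(r_j+\Delta)^{1-\mu}}
\le\frac{W^k(W+CT\Delta^\mu)}{(N-2\nu)^k}
\le\frac{(\kappa_k^\mu+C\Delta^\mu)^{k+1}}{(N-2\nu)^k}.
\]

\emph{Lower bound.} Fix $\pi\in\Pi_N$ and $X\in\mathcal C_k$, and take $P$ from (L). Add the marked times to $S_\pi(P)$. This can only shrink the identified set, and the new record has at most $N+2\nu$ gaps. Apply H\"older's inequality to the numbers $(r_j-C\Delta)_+^\mu h_i$ with $I_i\subset D_j$:
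\[
\rad\mathcal Y_T(S_\pi(P);\mathcal C_k)
\ge\frac{\bigl(\sum_j\Delta(r_j-C\Delta)_+^\mu\bigr)^{k+1}}{(N+2\nu)^k}
\ge\frac{(\mathcal J_k(X)-C\Delta^\mu)_+^{k+1}}{(N+2\nu)^k}.
\]
Take the supremum over $X$ and then the infimum over $\pi$. After multiplication by $N^k$, both bounds equal $\kappa_k+O(\Delta^\mu+\nu/N)$.
\end{proof}

\section{Proof of the Bounded-Speed Limit}\label{app:speed}

We prove Theorem~\ref{thm:speed} by checking (U) and (L) for $k=1$. Given $X\in\mathcal X_L$, let $\widetilde X$ be its piecewise-linear interpolant at the times $s_j$, and let $\bar v_j$ be its slope on $D_j$. Set
\[
\Omega_j=\Omega_{s_j}(\widetilde X),\qquad r_j=\bar H(\Omega_j,\bar v_j).
\]
If $Y\in\mathcal X_L$ agrees with $X$ at all $s_j$, then $\|Y-\widetilde X\|_\infty\le L\Delta$. By \eqref{eq:stab}, every such $Y$ satisfies
\begin{equation}\label{eq:block}
\|\Omega_t(Y)-\Omega_j\|\le C\Delta\qquad(t\in D_j).
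\end{equation}

\subsection{The upper estimate}

Use the $s_j$ as pilot times. They determine the $r_j$. By \eqref{eq:block} and the Lipschitz bound of Lemma~\ref{lem:env}, $r_j\le\bar H(\Omega_t(\widetilde X),\bar v_j)+C\Delta$ on $D_j$. Therefore
\[
\sum_j\Delta\sqrt{r_j}\le\mathcal J_1(\widetilde X)+C\sqrt\Delta\le\sqrt{\kappa_1}+C\sqrt\Delta .
\]
After $D_j$ is divided into $n_j$ equal parts, the observed slopes $v_{j,1},\dots,v_{j,n_j}$ have mean $\bar v_j$. Since $\bar H$ is a concave majorant of $H$, we have $\sum_lH(\Omega_j,v_{j,l})\le n_jr_j$. Lemma~\ref{lem:frozen} and \eqref{eq:block} give
\[
\rad\mathcal Y_T(S;\mathcal X_L)\le\sum_j\frac{\Delta^2}{n_j^2}\sum_{l=1}^{n_j}\bigl(H(\Omega_j,v_{j,l})+C\Delta\bigr)
\le\sum_j(r_j+C\Delta)\frac{\Delta^2}{n_j}.
\]
This is (U).

\subsection{The lower estimate}

By \eqref{eq:block}, the Cauchy--Schwarz inequality and concavity of $\bar H$,
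\[
\int_{D_j}\sqrt{\bar H(\Omega_t(X),\dot X_t)}\dd t
\le\Delta\Bigl(\frac1\Delta\int_{D_j}\bar H(\Omega_j,\dot X_t)\dd t+C\Delta\Bigr)^{1/2}
\le\Delta\sqrt{r_j+C\Delta}.
\]
Summing gives $\sum_j\Delta\sqrt{r_j}\ge\mathcal J_1(X)-C\sqrt\Delta$.

By Lemma~\ref{lem:env}, write $\bar v_j=\vartheta_jv_j^++(1-\vartheta_j)v_j^-$ with $\vartheta_j\in[0,1]$ and $H(\Omega_j,v_j^\pm)\ge r_j$. On $D_j$ let $P$ move with velocity $v_j^+$ for time $\vartheta_j\Delta$ and with velocity $v_j^-$ afterwards. Then $P\in\mathcal X_L$, and $P$ agrees with $X$ at all $s_j$. Mark the interior block endpoints and the switching times.

In a record of $P$ that contains the marked times, every gap in $D_j$ has slope $v_j^+$ or $v_j^-$. Every compatible path satisfies \eqref{eq:block}. The lower bound of Lemma~\ref{lem:frozen} therefore gives (L). Lemma~\ref{lem:alloc} completes the proof. \qed

\section{Proof of the Bounded-Acceleration Limit}\label{app:acc}

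We prove Theorem~\ref{thm:acc} by checking (U) and (L) for $k=2$. Given $X\in\mathcal X_{L,M}$, define $\Omega_j$ and $\bar v_j$ as in Appendix~\ref{app:speed}, and put
\[
\gamma_j=\Omega_j\bar v_j,\qquad a_j(X)=\frac{\dot X_{s_{j+1}}-\dot X_{s_j}}{\Delta}\in B_M .
\]
Note that $|\gamma_j|\le C$ and that $|\dot X_t-\bar v_j|\le M\Delta$ on $D_j$. Hence \eqref{eq:stabg} gives
\begin{equation}\label{eq:blockg}
|\gamma_t(Y)-\gamma_j|\le C\Delta\ \text{ on }D_j,\qquad\text{for all }Y\in\mathcal X_{L,M}\text{ with }\|\dot Y-\dot X\|_\infty\le3M\Delta .
\end{equation}
This covers every $Y\in\mathcal X_{L,M}$ that agrees with $X$ at the times $s_j$.

Let $X^\Delta$ start at $0$ and have as its velocity the piecewise-linear interpolant of $\dot X$ at the times $s_j$. Then $X^\Delta\in\mathcal X_{L,M}$, its acceleration on $D_j$ is $a_j(X)$, and $\|\dot X^\Delta-\dot X\|_\infty\le M\Delta$.

\subsection{The upper estimate}

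By uniform continuity on $B_1\times B_M$ and homogeneity of $U$, there is $\eta\in(0,\Delta/3)$ such that
\begin{equation}\label{eq:eta}
|U(\gamma,a)-U(\gamma,a')|\le\Delta|\gamma|\qquad\text{whenever }|a-a'|\le M\eta/\Delta .
\end{equation}
The pilot times are $s_1,\dots,s_{\nu-1}$, the times $s_j+\eta$ for $0\le j<\nu$, and $T-\eta$. There are $2\nu$ of them. Let $\hat v_j$ be the difference quotient of $X$ over the interval of length $\eta$ adjacent to $s_j$. Let $\hat a_j$ be the projection of $(\hat v_{j+1}-\hat v_j)/\Delta$ onto $B_M$. Every $Y\in\mathcal X_{L,M}$ compatible with the pilot data satisfies $|\dot Y_{s_j}-\hat v_j|\le M\eta/2$, and so
\begin{equation}\label{eq:ahat}
|a_j(Y)-\hat a_j|\le M\eta/\Delta .
\end{equation}

Set $r_j=G(\gamma_j,\hat a_j)$. By \eqref{eq:blockg}, \eqref{eq:eta} and \eqref{eq:ahat}, we have $r_j\le G(\gamma_t(X^\Delta),\ddot X^\Delta_t)+C\Delta$ on $D_j$. Hence
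\[
\sum_j\Delta r_j^{1/3}\le\mathcal J_2(X^\Delta)+C\Delta^{1/3}\le\kappa_2^{1/3}+C\Delta^{1/3}.
\]

Now let $Y^\pm$ be compatible with the combined record, and put $q=Y^+-Y^-$. Fix a block $D_j$ and write $h=\Delta/n_j$. The function $q$ vanishes at all times $s_j+lh$, so $|q|\le Mh^2/4$ on $D_j$. By \eqref{eq:blockg}, the contribution of $D_j$ to formula \eqref{eq:var} for $F(Y^+)-F(Y^-)$ is at most
\[
\int_{D_j}\ip{q_t}{\gamma_j}\dd t+C\Delta^2h^2 .
\]
Average the accelerations over the parts of the block:
\[
u^\pm(s)=\frac1{n_j}\sum_{l=0}^{n_j-1}\ddot Y^\pm\bigl(s_j+(l+s)h\bigr),\qquad s\in[0,1].
\]
These controls take values in $B_M$ and have means $a_j(Y^\pm)$. By \eqref{eq:peano}, \eqref{eq:eta} and \eqref{eq:ahat},
\begin{align*}
\int_{D_j}\ip{q_t}{\gamma_j}\dd t&=\Delta h^2\int_0^1p(s)\ip{\gamma_j}{u^+(s)-u^-(s)}\dd s\\
&\le\Delta h^2\bigl[U(\gamma_j,a_j(Y^+))+U(-\gamma_j,a_j(Y^-))\bigr]\le2\Delta h^2(r_j+C\Delta).
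\end{align*}
Summing over the blocks and dividing by two gives (U).

\subsection{The lower estimate}

Here we set $r_j=G(\gamma_j,a_j(X))$. By \eqref{eq:blockg}, H\"older's inequality and concavity of $G$,
\[
\int_{D_j}G(\gamma_t(X),\ddot X_t)^{1/3}\dd t
\le\Delta\Bigl(\frac1\Delta\int_{D_j}G(\gamma_j,\ddot X_t)\dd t+C\Delta\Bigr)^{1/3}\le\Delta(r_j+C\Delta)^{1/3}.
\]
So $\sum_j\Delta r_j^{1/3}\ge\mathcal J_2(X)-C\Delta^{1/3}$.

Take $\nu$ so large that $\varepsilon=M\Delta/L<1$. Let $P=(1-\varepsilon)X^\Delta$ and mark $s_1,\dots,s_{\nu-1}$. Then
\[
|\dot P|\le L-M\Delta,\qquad\|\dot P-\dot X\|_\infty\le2M\Delta,\qquad\ddot P=a_j':=(1-\varepsilon)a_j(X)\ \text{ on }D_j .
\]
Since $G$ is concave and nonnegative, $G(\gamma_j,a_j')\ge(1-\varepsilon)r_j\ge r_j-C\Delta$. Let $u_j^\pm$ be symmetric maximizers for $U(\pm\gamma_j,a_j')$.

Let $S$ be a record of $P$ containing the marked times, and select any set of its gaps. On a selected gap $I_i\subset D_j$ define $q^\pm$ by
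\[
q^\pm(t_i)=\dot q^\pm(t_i)=0,\qquad\ddot q^\pm(t_i+sh_i)=u_j^\pm(s)-a_j' .
\]
Put $q^\pm=0$ on the other gaps. The function $u_j^\pm-a_j'$ has mean zero and is symmetric about $1/2$, so it is orthogonal to all affine functions. Therefore $q^\pm$ and $\dot q^\pm$ also vanish at $t_{i+1}$, and the pieces join to functions in $W^{2,\infty}([0,T])$.

Since $|\ddot q^\pm|\le2M$ and $\dot q^\pm$ vanishes at both ends of $I_i$, we have $|\dot q^\pm|\le Mh_i\le M\Delta$ and $|q^\pm|\le Mh_i^2$ there. The paths $Y^\pm=P+q^\pm$ thus have speed at most $L$. Their accelerations are values of $u_j^\pm$ or equal $a_j'$, so they lie in $B_M$. Hence $Y^\pm\in\mathcal X_{L,M}(S)$, and \eqref{eq:blockg} applies to every path on the segment between them.

By \eqref{eq:peano}, a selected gap contributes at least
\[
\int_{I_i}\ip{q^+_t-q^-_t}{\gamma_j}\dd t-C\Delta h_i^3
=2h_i^3G(\gamma_j,a_j')-C\Delta h_i^3\ge2h_i^3(r_j-C_1\Delta)
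\]
to formula \eqref{eq:var} for $F(Y^+)-F(Y^-)$. The other gaps contribute zero. The constant $C_1$ does not depend on the selection, so we may select exactly the gaps in blocks with $r_j>C_1\Delta$. This gives (L), and Lemma~\ref{lem:alloc} completes the proof. \qed

\section{Proof of the Dichotomy and the Randomized Rates}\label{app:dich}

This appendix proves Theorem~\ref{thm:dich}.

\subsection{When the constant vanishes}

If $F$ is endpoint-determined, then $\mathfrak R_N=0$ for all $N$. Theorems~\ref{thm:speed} and~\ref{thm:acc} then give $\kappa_k=0$.

Conversely, suppose $\kappa_k=0$, and let $X\in\mathcal C_k$ and $0<\rho<1$. Then $\mathcal J_k(\rho X)=0$. For $k=1$, \eqref{eq:Hpos} forces $\Omega_t(\rho X)=0$ almost everywhere. For $k=2$, \eqref{eq:Gpos} forces $\gamma_t(\rho X)=0$ almost everywhere. Let $\rho\to1$ along a sequence and use \eqref{eq:stabg}. In both cases $\gamma(X)=0$ almost everywhere, for every $X\in\mathcal C_k$. Since $\mathcal C_k$ is convex, \eqref{eq:var} shows that $F$ is endpoint-determined.

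\subsection{The randomized upper bound}

Let $N\ge3$, $n=\lfloor N/3\rfloor$ and $h=T/n$. Observe $X\in\mathcal C_k$ on the uniform grid with $n$ gaps. Put $q=X-\bar X$ and $\Omega_i=\Omega_{t_i}(\bar X)$. Then $|q|\le Ch^k$ and $|\dot q|\le Ch^{k-1}$. By \eqref{eq:stab} and \eqref{eq:var},
\[
F(X)=F(\bar X)+\sum_i\int_{I_i}\ip{q_t}{\Omega_i(v_i+\tfrac12\dot q_t)}\dd t+O(h^{k+1}).
\]
Let $q^i$ equal $q$ on $I_i$ and zero elsewhere on $\R$. It is $Ch^{k-1}$-Lipschitz. With $\eta=h^2$, define
\[
\phi(t)=\Bigl\langle q_t,\ \Omega_i\Bigl(v_i+\frac{q^i_{t+\eta}-q^i_t}{2\eta}\Bigr)\Bigr\rangle\qquad(t\in I_i).
\]
Then $|\phi|\le Ch^k$, and one value of $\phi$ costs at most two queries. By Fubini's theorem and a shift of the time variable,
\[
\int_\R\Bigl\langle q^i_t,\Omega_i\frac{q^i_{t+\eta}-q^i_t}{\eta}\Bigr\rangle\dd t
=\frac1\eta\int_0^\eta\!\int_{I_i}\ip{q^i_{t-s}}{\Omega_i\dot q_t}\dd t\dd s
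=\int_{I_i}\ip{q_t}{\Omega_i\dot q_t}\dd t+O(\eta h^{2k-1}).
\]
These errors sum to $O(h^{2k})$, so $F(X)=F(\bar X)+\int_0^T\phi+O(h^{k+1})$.

Draw independent uniform times $\tau_1,\dots,\tau_n$ in $[0,T]$, and put $\widehat F=F(\bar X)+\frac Tn\sum_l\phi(\tau_l)$. This uses at most $3n-1\le N-1$ queries, and no query time depends on $X$. The variance bound for the average gives
\[
\mathbb E|F(X)-\widehat F|\le Ch^kn^{-1/2}+Ch^{k+1}\le CN^{-k-1/2}.
\]

\subsection{The randomized lower bound}

Assume that $F$ is not endpoint-determined. We first find $\rho<1$, a path $P\in\rho\,\mathcal C_k$, an interval $I\subset(0,T)$ and a unit vector $e$ such that
\begin{equation}\label{eq:sens}
\ip{e}{\gamma_t(P)}\ge c>0\qquad\text{for almost every }t\in I .
\end{equation}
By \eqref{eq:var}, there is $X\in\mathcal C_k$ for which $\gamma(X)$ is nonzero on a set of positive measure. By \eqref{eq:stabg} we may rescale $X$ and assume $X\in\rho\,\mathcal C_k$ with $1/2<\rho<1$. If $k=2$, then $\gamma(X)$ is continuous, and we take $P=X$. If $k=1$, choose $t_*\in(0,T)$ and $w$ with $|w|=L/2$ and $\Omega_{t_*}(X)w\ne0$. Let $P$ have velocity $w$ on a short interval $I$ around $t_*$ and velocity $\dot X$ elsewhere. By \eqref{eq:stab}, $\gamma_t(P)=\Omega_{t_*}(X)w+O(|I|)$ on $I$. This gives \eqref{eq:sens}.

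Divide $I$ into $2N$ cells of length $h=|I|/(2N)$, with left endpoints $t_i$. Fix a nonzero smooth function $\varphi\ge0$ supported in $(0,1)$. For signs $\sigma_i=\pm1$ put
\[
q^i_t=\varepsilon h^k\varphi\Bigl(\frac{t-t_i}h\Bigr)e,\qquad q=\sum_i\sigma_iq^i,\qquad X^\sigma=P+q .
\]
For a small $\varepsilon>0$ independent of $N$, all $X^\sigma$ lie in $\mathcal C_k$. Both $q$ and $\dot q$ are parallel to $e$, so $\ip{q}{\Omega\dot q}=0$ for every skew-symmetric $\Omega$. Hence \eqref{eq:var} and \eqref{eq:stab} give, uniformly in $\sigma$,
\[
F(X^\sigma)=F(P)+\sum_i\sigma_ic_i+O(h^{2k}),\qquad c_i=\int_I\ip{q^i_t}{\gamma_t(P)}\dd t\ge ch^{k+1}.
\]

Choose the signs independently and uniformly, and fix a deterministic policy and estimate. Whenever the policy queries the interior of a cell, reveal that cell's sign. This determines the answer to the query. At the end at least $N$ signs remain hidden. Conditionally on everything revealed, they are independent and uniform.

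Let $\Sigma$ be the sum of $\sigma_ic_i$ over the hidden cells, and take expectations conditionally. The variable $\Sigma$ is symmetric and satisfies $\mathbb E\Sigma^4\le3(\mathbb E\Sigma^2)^2$. So for every constant $y$, H\"older's inequality gives
\[
\mathbb E|\Sigma-y|\ge\mathbb E|\Sigma|\ge(\mathbb E\Sigma^2/3)^{1/2}\ge cN^{1/2}h^{k+1}.
\]
The mean error of the estimate is therefore at least $cN^{-k-1/2}-CN^{-2k}$. Since $2k>k+1/2$, this is at least $\frac c2N^{-k-1/2}$ for large $N$. Averaging over the seed extends the bound to randomized policies. Finally, the supremum over $X\in\mathcal C_k$ is at least the average over $\sigma$. \qed

\end{document}
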